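\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\Ts}{T_{\mathrm{sel}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Batch}{\mathsf{Batch}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Stage}{\mathsf{Stage}}
\newcommand{\HR}{\ensuremath{\mathsf{HiddenRace}}}

\title{On the Complexity of Best-Arm Identification\\ with a Differentially Private Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private Best-Arm Identification (BAI) usually protects the whole sequence of sampled arms, and then every arm carries its own privacy cost. We study fixed-confidence BAI when only the \emph{recommendation} must be $\eps$-differentially private. We determine its instance-wise sample complexity up to universal constants, for every number of arms $K$, risk $\delta<0.1$ and budget $\eps$. It equals the non-private complexity plus $\Ts/\eps$, where $\Ts$ solves $\sum_{a\ne a^\star}e^{-\Ts\Delta_a}=\delta$ and the $\Delta_a$ are the gaps. The upper bound covers all rewards in $[0,1]$, and the lower bound covers Bernoulli rewards with means in $[1/3,2/3]$. The term $\Ts/\eps$ is at most $\log(K/\delta)/(\eps\Dm)$, and it already arises when all $K$ rewards of every user are observed. Hence adaptive sampling has no privacy cost of its own. A single algorithm attains the bound up to an iterated logarithm, by never revealing which arms it has eliminated. As $\delta\to0$, the Total Variation Characteristic Time is replaced by $2/\Dm$, with a sharp constant. Finally, under pure joint differential privacy, which hides only each user's own arm, the complexity can be polynomially larger in $K$.
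\end{abstract}

\section{Introduction}

In fixed-confidence BAI, a learner meets users one at a time, gives each of them one of $K$ arms, and observes a reward. It must stop and name the arm $a^\star$ with the largest mean, and may err with probability at most $\delta$. Azize, Jourdan, Al Marjani and Basu~\cite{AJAB23} represent a user by a row of $K$ potential rewards. They require the sampled arms, the stopping time and the recommendation together to satisfy $\eps$-Differential Privacy (DP), which they call \emph{global} DP. On Bernoulli instances, they show that this takes $\Omega(\eps^{-1}T^\star_{\mathrm{TV}}\log(1/\delta))$ users, where
\[
T^\star_{\mathrm{TV}}=\frac1{\Dm}+\sum_{a\ne a^\star}\frac1{\Delta_a}.
\]
Their Remark~1 mentions a weaker requirement, in which only the recommendation is published, and does not study it. We call it \emph{output} DP. It is the relevant requirement whenever the experiment runs behind closed doors.

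\begin{example}[Model selection on a private stream]
A hospital holds $K$ trained predictors and wants to ship the most accurate one. Evaluations are expensive, so each incoming patient record is used to score one predictor. The evaluation log never leaves the hospital. Outsiders see the shipped predictor and, possibly, the number of records used.
\end{example}

It does not suffice to run a non-private algorithm and perturb its last step. One user can change which arms are eliminated, and therefore which entry of every later row is read. Existing algorithms avoid this either by making the eliminations private enough to publish or by not adapting at all. This leaves two questions.
\begin{enumerate}
\item \emph{How many users does BAI need when only its result is protected?}
\item \emph{Can a strategy adapt as well as the best non-private one without paying for the privacy of its adaptation?}
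\end{enumerate}

\noindent\textbf{Our contributions.} We settle the first question up to universal constants (Theorem~\ref{thm:main}) and answer the second positively.

1. \emph{Lower bounds.} We identify the privacy cost $\Ts/\eps$ and its sharp asymptotic form $2\log(1/\delta)/(\eps\Dm)$ (Theorems~\ref{thm:lb} and~\ref{thm:lbasym}). We also give instances that take $O(K\log K)$ users under output DP, but $\Omega(K^{7/5})$ under joint DP and $\Omega(K^{9/5})$ under global DP (Theorem~\ref{thm:jdp}).

2. \emph{Algorithm design.} We propose \HR, which protects both the recommendation and the stopping time. With a suitable initial budget, it matches the lower bound up to a universal constant. With no knowledge of the instance, it loses an iterated logarithm (Theorem~\ref{thm:ub}). A second algorithm attains the constant $2/\Dm$ (Theorem~\ref{thm:sharp}).

3. \emph{Technical tools.} (a) If $n$ users are secretly assigned to random arms and constant-size noise is added to each arm's sum, the estimated means have $\ell_\infty$-sensitivity $O(1/n)$ under a suitable coupling, as with full information (Lemma~\ref{lem:couple}). (b) Adaptive elimination can be arranged so that it does not amplify $\ell_\infty$ perturbations of a hidden state (Lemma~\ref{lem:refine}).

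\subsection{Related works}

\textbf{BAI with global DP.} Private successive elimination is due to~\cite{SS19}, and private Top Two algorithms to~\cite{AJAB23,AJAB24}. Jourdan and Azize~\cite{JA25} determine the Bernoulli complexity within a factor of $8$ as $\delta\to0$. Their lower bound implies $\E[\tau]\ge\eps^{-1}T^\star_{\mathrm{TV}}\log(1/(3\delta))$ for the number of users $\tau$. The fixed-budget problem is treated in~\cite{CBWT26}. All these works protect the sampled arms.

\textbf{Hidden assignments.} The closest work is that of Luu~\cite{Luu26}, on bandits under joint DP~\cite{KPRU14}. It observes that hidden random exploration amplifies privacy, in the spirit of random allocation~\cite{FS25}. With uniform exploration and the exponential mechanism, it finds an $\alpha$-optimal arm from $O((K/\alpha^2+1/(\eps\alpha))\log(K/\delta))$ users. The idea of removing the factor $K$ from the privacy term by secret assignment thus belongs to~\cite{Luu26}. That identification bound is worst-case and non-adaptive. We obtain the saving together with the instance-optimal statistical cost, and show that joint DP cannot do so. This last proof shares with the regret lower bounds of~\cite{Luu26} the device of ignoring the arms of the users whose rows change.

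\textbf{Non-private BAI.} Chen and Li~\cite{CL16} conjectured that the instance-wise complexity is governed by the gap entropy. After progress in~\cite{CLQ17}, this was proved in~\cite{AKL26,YZZ26}. We use the lower bound of~\cite{AKL26}. Our algorithm borrows halving from median elimination~\cite{EMM06}, and the allocation of risk in proportion to cost from~\cite{CLQ17}.

\textbf{Privacy techniques.} We build on packing~\cite{HT10}, noisy thresholds and noisy maxima~\cite{DR14}, and calibration to $\infty$-Wasserstein distances~\cite{SWC17}. Contractions of a hidden state are the basis of amplification by iteration~\cite{FMTT18}. In our setting, the hidden state also decides which data are read.

\section{Differential privacy and best-arm identification}

\textbf{BAI with fixed confidence.} User $t$ is a row $x_t\in[0,1]^K$ of an infinite table $x$, with $K\ge2$. At step $t$, a randomised strategy either stops, or picks an arm $a_t$ and observes $x_{t,a_t}$. Let $\tau$ be the number of users consumed and $\hat a$ the recommendation. We set $a_t=\top$ for $t>\tau$, and $\hat a=\bot$ if $\tau=\infty$.

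An \emph{instance} $\nu$ consists of $K$ laws on $[0,1]$ whose means $\mu_a$ have a unique maximiser $a^\star$. Write $\mu^\star=\mu_{a^\star}$, $\Delta_a=\mu^\star-\mu_a$ and $\Dm=\min_{a\ne a^\star}\Delta_a$. Under $\PP_\nu$, the rows are i.i.d.\ with these marginals. Only one entry per row is read, so the dependence within a row is irrelevant. A strategy is \emph{$\delta$-correct} if, on every instance, it stops almost surely and $\PP_\nu(\hat a\ne a^\star)\le\delta$. Throughout, $\eps>0$, $0<\delta<0.1$ and $L=\log(1/\delta)$. The letters $c,C$ in theorem statements denote positive universal constants.

\textbf{Three notions of privacy.} Let $\PP_x$ be the law of the run on a fixed table, and let $\Lap(\gamma)$ denote a Laplace variable of scale $\gamma$.

\begin{definition}
A strategy is $\eps$-DP for the views $(O_t)_{t\ge1}$ if $\PP_x(O_t\in E)\le e^\eps\,\PP_{x'}(O_t\in E)$ for all $t$, all events $E$, and all tables $x,x'$ that differ only in row $t$. We speak of \textbf{global DP} if $O_t=((a_s)_{s\ge1},\hat a)$, of \textbf{joint DP} if $O_t=((a_s)_{s\ne t},\hat a)$, and of \textbf{output DP} if $O_t=\hat a$. Each notion implies the next.
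\end{definition}

\begin{remark}
The table model of~\cite{AJAB23} is essential for output DP. If the input were the sequence of observed rewards, a secret random relabelling of the arms would make the recommended label uniform on every input.
\end{remark}

\textbf{Instance-wise complexity.} Following~\cite{CL16}, let $\bar\tau(\nu)$ be the average of $\E[\tau]$ over the $K!$ relabellings of $\nu$. Let $\mathcal L(\nu,\delta,\eps)$ be the infimum of $\bar\tau(\nu)$ over all $\delta$-correct $\eps$-output DP strategies. Define
\[
H_j=\sum_{a:\,2^{-j-1}<\Delta_a\le2^{-j}}\Delta_a^{-2},\qquad H=\sum_{j\ge0}H_j,\qquad \Ent=\sum_{j:H_j>0}\frac{H_j}H\log\frac H{H_j}.
\]
The \emph{selection time} $\Ts$ is the solution of $\sum_{a\ne a^\star}e^{-\Ts\Delta_a}=\delta$. It satisfies
\begin{equation}\label{eq:Ts}
L/\Dm\le\Ts\le\log(K/\delta)/\Dm\qquad\text{and}\qquad\Ts\le(L+1)\sqrt H .
\end{equation}
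The last bound follows from $\sqrt H\Delta_a\ge1$ and $e^{-y}\le y^{-2}$, which give $e^{-(L+1)\sqrt H\Delta_a}\le\delta/(H\Delta_a^2)$. Finally, set
\[
T=T(\mu,\delta,\eps)=H\,(L+\Ent)+\Ts/\eps .
\]

\begin{theorem}[Complexity of BAI with output DP]\label{thm:main}
Every instance satisfies $\mathcal L(\nu,\delta,\eps)\le CT$. Every Bernoulli instance with means in $[1/3,2/3]$ satisfies $\mathcal L(\nu,\delta,\eps)\ge cT$.
\end{theorem}

This follows from Theorems~\ref{thm:lb} and~\ref{thm:ub}. When all gaps equal $\Delta$, the privacy term is of order $\log(K/\delta)/(\eps\Delta)$, against $K\log(1/\delta)/(\eps\Delta)$ under global DP.

\section{Lower bounds on sample complexity}

\begin{theorem}[Lower bound at every confidence level]\label{thm:lb}
Let $\nu$ be a Bernoulli instance. Every $\delta$-correct $\eps$-output DP strategy satisfies (a) $\bar\tau(\nu)\ge\Ts/(16\eps)$, and (b) $\bar\tau(\nu)\ge cH(L+\Ent)$ if the means lie in $[1/3,2/3]$.
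\end{theorem}

\noindent\emph{Proof sketch.} Exchanging $a$ with $a^\star$ alters a fraction $\Delta_a$ of the rows. Group privacy then forces a small probability of recommending $a$, and these probabilities add up. This argument applies even to a strategy that reads whole rows, when the entries of a row are generated from one uniform variable. Part (b) is a reduction to~\cite{AKL26}.

\begin{theorem}[Asymptotic lower bound]\label{thm:lbasym}
For every Bernoulli instance and every family of $\delta$-correct $\eps$-output DP strategies, $\liminf_{\delta\to0}\E_\nu[\tau]/\log(1/\delta)\ge2/(\eps\Dm)$.
\end{theorem}

The next result shows that a strategy attaining $T$ must hide more than each user's own arm.

\begin{theorem}[Lower bound under joint DP]\label{thm:jdp}
Let $20\le k\le K$ and $0<\Delta\le1/6$. Let $\nu$ have one Bernoulli arm of mean $2/3$, $k-1$ of mean $2/3-\Delta$, and $K-k$ of mean $1/3$. Every $\delta$-correct $\eps$-joint DP strategy satisfies $\bar\tau(\nu)\ge c\min\{k/\eps,\,K/\Delta^2\}$.
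\end{theorem}

\noindent\textbf{Comparison of the three notions.} For an integer $q\ge6$, take $\Delta=1/q$, $k=q^3$, $K=q^5$, $\eps=q^{-4}$ and $\delta=0.05$. Then $H\le10K$ and $\Ent\le\log2$, so $T=O(K\log K)$ by~\eqref{eq:Ts}. Joint DP needs $\Omega(K^{7/5})$ users by Theorem~\ref{thm:jdp}. Global DP needs $\Omega(K/\eps)=\Omega(K^{9/5})$ users by~\cite{AJAB23,JA25}.

\section{Algorithm design: elimination with a hidden active set (\HR)}

\textbf{Secret batches.} Fix a set $S$ of arms, positive weights $(w_a)_{a\in S}$ with sum at most $1$, and a scale $\beta>0$. A \emph{batch} assigns each of the next $n$ users, independently, to $I_t=a$ with probability $w_a$. With the remaining probability, $I_t=0$: the user receives arm $1$ and the reward is ignored. The batch computes, without releasing it,
\begin{equation}\label{eq:batch}
Y_a=\frac1{nw_a}\Big(\sum_tx_{t,a}\one\{I_t=a\}+\beta\zeta_a\Big),\qquad a\in S,
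\end{equation}
where the $\zeta_a$ are independent with the logistic density $e^{-v}/(1+e^{-v})^2$.

\begin{lemma}[Sensitivity of a secret batch]\label{lem:couple}
Let two tables differ in one row. The two runs of a batch can be coupled so that all other users have the same assignments and $\|Y-Y'\|_\infty\le e^{2/\beta}/n$ almost surely.
\end{lemma}

For $|S|\le m$, we write $\Batch(S,m,n)$ for the case $w_a=1/m$, $\beta=1$. The bound of Lemma~\ref{lem:couple} is then at most $8/n$, whereas reusing the same randomness in both runs would only give $m/n$. We also use the \emph{restriction property}: for $S'\subseteq S$, the coordinates in $S'$ of $\Batch(S,m,n)$ have the law of $\Batch(S',m,n)$.

\textbf{Stable elimination.} For $V\in\mathbb R^K$, let $z_m(V)$ be its $(m+1)$-th largest coordinate, with $z_m(V)=-\infty$ if $m\ge K$. The operation $\Refine(V;m,n,h)$ sets $z=z_m(V)$ and $S=\{a:V_a>z\}$, draws $Y=\Batch(S,m,n)$, and returns
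\begin{equation}\label{eq:refine}
V^{\mathrm{new}}_a=\max\{z,\min\{V_a,Y_a+h\}\}\quad(a\in S),\qquad V_a^{\mathrm{new}}=z\quad(a\notin S).
\end{equation}
One can think of $V$ as a vector of upper confidence bounds. The top $m$ bounds are improved, and all bounds are raised to the \emph{floor} $z$. An arm at the floor gets the same new value whether or not it is sampled. This removes the discontinuity that elimination usually creates.

Call a bounded positive function $f$ \emph{$\chi$-stable} if $\log f$ is $\chi$-Lipschitz for $\|\cdot\|_\infty$.

\begin{lemma}[Elimination preserves stability]\label{lem:refine}
Fix $m,n,h$ and the rows of the batch. If $f$ is $\chi$-stable on $\mathbb R^K\times\mathbb R^K$, then so is $(U,V)\mapsto\E f(U,\Refine(V;m,n,h))$.
\end{lemma}

\textbf{One stage.} A budget $P$ is \emph{admissible} if it is a power of two and $P\ge\max\{4,K,1/\eps\}$. Let $R\ge0$ be the largest integer with $4^{R+1}\le P$ and $2^R\le\eps P$, and let $A=2^{18}$. Round $r\in\{0,\dots,R\}$ works at accuracy $2^{-r}$ and receives a share $\sigma_r$ of the budget, which the algorithm chooses. With $d=R-r$, define
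\begin{gather*}
h_r=2^{-r}/32,\qquad m_r=\sigma_rP4^{-r},\qquad \ell_r=\log\frac1{\delta\sigma_r},\qquad\gamma_r=\frac{360\cdot2^{-r}}{A(d+1)},\\
m_{r,i}=\lceil m_r4^{-i}\rceil,\qquad n_{r,i}=\big\lceil AP\big(2^{-i}\sigma_r\ell_r+(3/4)^dL\big)\big\rceil,\qquad
n_r=\lceil4AP\sigma_r\ell_r\rceil,\qquad\kappa_r=\frac{\eps n_r}{192}.
\end{gather*}

Algorithm~\ref{alg} has three phases. The \emph{survey} learns the value of the best mean and how many arms are competitive at each accuracy, without revealing which ones. Its averaging step damps the influence of early users on later, more precise releases. The \emph{race} eliminates arms against the learnt value and reveals only the last survivor. The \emph{confirmation} makes the stage correct even when the survey is wrong.

\begin{algorithm}[t]
\caption{$\Stage(P,\delta)$. Everything not marked as released stays hidden.}\label{alg}
\begin{algorithmic}[1]
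\Statex \textbf{Survey}
\State $U\gets(1,\dots,1)$ and $\sigma_0\gets1$
\For{$r=0,\dots,R$, with $d=R-r$}
\State If $\sum_{q\le r}\sigma_q\ell_q>20L$, return $\bot$
\State $V^{-1}\gets U$, and $V^i\gets\Refine(V^{i-1};m_{r,i},n_{r,i},h_r)$ for $i=0,\dots,d$
\State \textbf{Release} $\theta_r=\max_aV^d_a+h_r+\Lap(\gamma_r)$
\State $U_a\gets\frac34V^0_a+\frac14\theta_r$ for all $a$ \Comment{Averaging}
\If{$r<R$}
\State The \emph{candidates} are the powers of two $\sigma\in[\max\{\sigma_r/2,2^{-(d-1)}\},1]$
\State For each candidate, \textbf{release} $z_m(U)+\Lap(\gamma_r)$, where $m=\sigma P4^{-(r+1)}$
\State A candidate \emph{passes} if its released value is at most $\theta_r-21h_r$
\State $\sigma_{r+1}\gets$ the smallest passing candidate; if there is none, return $\bot$
\EndIf
\EndFor
\Statex \textbf{Race}
\State Draw $Z,\xi_1,\dots,\xi_K$ i.i.d.\ $\Lap(1)$, and set $S_0\gets[K]$
\For{$r=0,\dots,R$}
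\State If $|S_r|>4m_r$, replace $S_r$ by $\emptyset$ \Comment{Overflow}
\State $Y\gets\Batch(S_r,4m_r,n_r)$ \Comment{Consumes $n_r$ users even if $S_r=\emptyset$}
\State $S_{r+1}\gets\{a\in S_r:\kappa_r(Y_a-\theta_R+8h_r)+\xi_a\ge Z\}$ \Comment{Test}
\EndFor
\State If $S_{R+1}=\{b\}$, \textbf{release} $b$ with probability $7/8$. In all other cases, \textbf{release} and return $\bot$
\Statex \textbf{Confirmation}
\State Give $b$ to $n_R$ users, and \textbf{release} their mean reward plus $\Lap(1/(\eps n_R))$
\State Return $b$ if this value is at least $\theta_R-5h_R$, and $\bot$ otherwise
\end{algorithmic}
\end{algorithm}

\textbf{The full algorithm.} Given an admissible $P_0$, $\HR(P_0)$ runs $\Stage(2^{j-1}P_0,\delta/(2j^2))$ on fresh users for $j=1,2,\dots$ It recommends the first arm that a stage returns.

\begin{theorem}[Privacy analysis]\label{thm:priv}
For every admissible $P_0$, $\HR(P_0)$ is $\eps$-DP for the view $(\tau,\hat a)$.
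\end{theorem}

\noindent\emph{Proof sketch.} In the survey, one user moves the hidden state by at most $8/n_{r,i}$ (Lemma~\ref{lem:couple}). Later eliminations do not amplify this (Lemma~\ref{lem:refine}), and averaging shrinks it. In the race, the change is absorbed by shifting two variables, $Z$ and $\xi_b$.

\begin{theorem}[Guarantees of one stage]\label{thm:stage}
On every instance, $\Stage(P,\delta)$ consumes at most $280APL$ users and returns a suboptimal arm with probability at most $\delta$. If $PL\ge256\,T$, it returns $a^\star$ with probability at least $3/4$.
\end{theorem}

\noindent\emph{Proof sketch.} The shares $\sigma_r$ follow a smoothed version of $H_r/P$. The budget check therefore passes once $PL$ is of order $H(L+\Ent)$. The race ends with a single arm once $2^RL\ge\Ts$.

\begin{theorem}[Expected sample complexity]\label{thm:ub}
$\HR(P_0)$ is $\delta$-correct for every admissible $P_0$. On every instance:
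\begin{enumerate}
\item[(a)] if $P_0$ is the least admissible budget that is at least $T/L$, then $\E_\nu[\tau]\le CT$;
\item[(b)] if $P_0$ is the least admissible budget, then
$\E_\nu[\tau]\le C\big(T+\big(H+\frac1{\eps\Dm}\big)\log\log\frac{e^e}{\Dm}\big)$.
\end{enumerate}
\end{theorem}

The budget in (a) does not depend on the labels, so (a) gives the upper bound in Theorem~\ref{thm:main}. A single algorithm for all instances must pay an iterated logarithm, even with two arms and no privacy~\cite{Far64}.

\begin{theorem}[Sharp asymptotic privacy cost]\label{thm:sharp}
There is a family of $\delta$-correct $\eps$-joint DP strategies such that, on every instance,
\[
\limsup_{\delta\to0}\frac{\E_\nu[\tau]}{\log(1/\delta)}\le\frac2{\eps\Dm}+16H .
\]
\end{theorem}

\noindent\textbf{Comparison to the lower bound.} By Theorems~\ref{thm:lbasym} and~\ref{thm:sharp}, $\eps$ times the optimal coefficient of $\log(1/\delta)$ tends to $2/\Dm$ as $\eps\to0$, on every Bernoulli instance. This holds under both output DP and joint DP, so this limit does not detect the separation of Theorem~\ref{thm:jdp}. The constant $2/\Dm$ equals $T^\star_{\mathrm{TV}}$ for two arms and is smaller by a factor of up to $K/2$ in general.

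\section{Conclusion and future works}

When only the result of BAI is published, the cost of exploration and the cost of private selection add up. The per-arm privacy cost of global DP comes from publishing the allocation.

Three gaps remain. Our finite-confidence constants are large, and we make no claim of practical efficiency. In Theorem~\ref{thm:ub}(b), the iterated logarithm multiplies $H$, whereas without privacy it need only multiply $\Dm^{-2}$~\cite{AKL26}. For fixed $\eps$, we determine the coefficient of $\log(1/\delta)$ only up to an additive $16H$.

\appendix

\section{Outline}
Appendix~\ref{app:lb} proves the lower bounds (Theorems~\ref{thm:lb}--\ref{thm:jdp}). Appendix~\ref{app:priv} proves Lemmas~\ref{lem:couple} and~\ref{lem:refine} and Theorem~\ref{thm:priv}. Appendix~\ref{app:ub} proves Theorems~\ref{thm:stage} and~\ref{thm:ub}. Appendix~\ref{app:sharp} proves Theorem~\ref{thm:sharp}.

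\section{Lower bounds on sample complexity}\label{app:lb}

\subsection{Every confidence level: Proof of Theorem~\ref{thm:lb}}

\textbf{Part (a).} Let the strategy first apply a secret uniform relabelling. This preserves privacy and correctness, and makes the expected cost equal to $\bar\tau=\bar\tau(\nu)$ on every relabelling of $\nu$. We may assume $\bar\tau<\infty$. Set $n=\lfloor4\bar\tau\rfloor$.

Generate a table $X$ by $X_{t,b}=\one\{u_t\le\mu_b\}$, with $u_t$ i.i.d.\ uniform on $[0,1]$. Fix $a\ne a^\star$, and obtain $X'$ by exchanging columns $a$ and $a^\star$ in the first $n$ rows. The number $N$ of altered rows has mean $n\Delta_a$. Let $F=\PP_{X'}(\tau\le n,\hat a=a)$, which depends only on the first $n$ rows of $X'$. Correctness on the exchanged instance and Markov's inequality give $\E F\ge1-\delta-1/4\ge1/2$. By group privacy, and then Jensen's inequality under the density $F/\E F$,
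\[
\PP_\nu(\hat a=a)\ge\E[e^{-\eps N}F]\ge\E[F]\exp\Big(-\eps\frac{\E[NF]}{\E F}\Big)\ge\tfrac12e^{-2\eps n\Delta_a}.
\]
Summing over $a\ne a^\star$ gives $\sum_ae^{-2\eps n\Delta_a}\le2\delta$, so $\sum_ae^{-4\eps n\Delta_a}\le4\delta^2\le\delta$. Hence $\Ts\le4\eps n\le16\eps\bar\tau$.

\textbf{Part (b).} We use~\cite[Theorem~1.1]{AKL26}. Consider unit-variance Gaussian instances with means in $[0,1]$ and a unique best arm. For $\delta<0.1$, any algorithm that stops almost surely and errs with probability at most $\delta$ on all of them has, on each of them, relabelling-averaged expected cost at least $cH'(L+\Ent')$. Here $H'$ and $\Ent'$ are computed from the Gaussian gaps.

Feeding our strategy the bits $\one\{\text{reward}>1/2\}$ yields such an algorithm. Let $\Phi$ be the standard normal distribution function. The Gaussian means $1/2+\Phi^{-1}(\mu_a)$ lie in $[0,1]$ and produce the instance $\nu$. Since $2\le(\Phi^{-1})'\le4$ on $[1/3,2/3]$, the Gaussian gaps lie in $[2\Delta_a,4\Delta_a]$. An arm counted in $H_j$ is therefore counted in $H'_{j-1}$ or $H'_{j-2}$. Let $q_j=(H'_{j-1}+H'_{j-2})/(2H')$, with terms of negative index equal to zero. This is a probability vector, so Gibbs' inequality gives
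\[
H(L+\Ent)\le\sum_{j:H_j>0}H_j\big(L+\log(1/q_j)\big)\le16H'(L+\log2+\Ent')\le32H'(L+\Ent').
\]
This proves (b).\qed

\subsection{Asymptotic bound: Proof of Theorem~\ref{thm:lbasym}}

Let $a$ have gap $\Dm$, and fix $q\in(\Dm/2,\Dm)$ and $\eta\in(0,1)$. Let $\lambda$ be obtained from $\nu$ by lowering $\mu^\star$ and raising $\mu_a$ by $q$. Its best arm is $a$.

Couple a row of $\nu$ with a row of $\lambda$ as follows. With probability $q$, the entries $(a^\star,a)$ are $(1,0)$ in the first row and $(0,1)$ in the second. Otherwise they agree, with means $(\mu^\star-q)/(1-q)$ and $\mu_a/(1-q)$. The other entries always agree. Use this coupling for the first $n$ rows, and common rows from $\lambda$ afterwards. The tables differ in $N\sim\mathrm{Bin}(n,q)$ rows, so group privacy gives
\[
\delta\ge\PP_\lambda(\hat a=a^\star)\ge e^{-\eps n(q+\eta)}\big(\PP_\nu(\tau\le n)-\delta-\PP(N>n(q+\eta))\big).
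\]
For $n=\lfloor(1-\eta)L/(\eps(q+\eta))\rfloor$, this yields $\PP_\nu(\tau\le n)\le\delta^\eta+\delta+o(1)\to0$. Thus $\E_\nu[\tau]\ge(1-o(1))n$. Let $\eta\to0$ and $q\to\Dm/2$.\qed

\subsection{Joint DP: Proof of Theorem~\ref{thm:jdp}}

Label the arms uniformly at random, call the top $k$ arms \emph{good}, and assume $\bar\tau(\nu)<\infty$. With $n=\lfloor10\bar\tau(\nu)\rfloor$, we have $\PP(\tau>n)\le0.1$. Set $s=1/(1500\Delta^2)$. If $n>sK/1200$ we are done, so assume otherwise.

\textbf{Step 1: Good arms are pulled often.} Fix the labels and a good arm $a\ne a^\star$, and let $N_a$ be its number of pulls. If its mean is raised to $2/3+\Delta$, the event $\{\hat a=a^\star,N_a\le s\}$ has probability at most $\delta$. This event depends on at most $s$ rewards of $a$, each contributing KL divergence at most $30\Delta^2$. By Pinsker's inequality, its probability under the original mean is at most $\delta+0.1$. Hence $\PP(N_a\le s)\le0.3$. Averaging over labels, this arm is pulled more than $s$ times in the first $n$ steps with probability at least $0.6$.

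\textbf{Step 2: A few time steps reveal many good arms.} Form $\mathcal T\subseteq[n]$ by including each step independently with probability $\min\{1,1/s\}$. Let $X\le k$ be the number of distinct good arms pulled at steps in $\mathcal T$. Then $\E X\ge0.6(1-1/e)(k-1)\ge k/3$, so $\PP(X\ge k/6)\ge1/6$. Also, $\PP(|\mathcal T|>K/100)\le1/12$ by Markov's inequality. We can therefore fix a deterministic $\mathcal T$ with $|\mathcal T|\le K/100$ and $\PP(X\ge k/6)\ge1/12$.

\textbf{Step 3: Erasing the other users.} Replace the rows in $[n]\setminus\mathcal T$ by zeros, one at a time. The arms pulled in $\mathcal T$ belong to the view $O_t$ of each replaced row $t$. After the replacements, we thus have $\PP(X\ge k/6)\ge e^{-\eps n}/12$.

Up to step $n$, the strategy now learns about the labels only through its pulls in $\mathcal T$. An arm pulled for the first time within $\mathcal T$ is good with conditional probability at most $k/(0.99K)$. These bounds sum to at most $k/99$, so Chernoff's bound gives $\PP(X\ge k/6)\le(6e/99)^{k/6}\le e^{-k/4}$. Therefore $\eps n\ge k/4-\log12\ge k/8$.\qed

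\section{Privacy analysis}\label{app:priv}

\subsection{Secret batches: Proof of Lemma~\ref{lem:couple}}

Let $t$ be the changed row, which we may assume belongs to the batch. Fix the assignments of the other users. Up to a vector common to both runs, $(nw_aY_a)_{a\in S}$ equals $\beta\zeta+x_{t,I_t}e_{I_t}$. Here $e_a$ is a basis vector, and the second term is zero if $I_t=0$.

We transport the law of this vector by a flow, as in~\cite{Mos65}. The density $\rho$ of $\beta\zeta$ is smooth and positive, with $|\partial_a\log\rho|\le1/\beta$. Let $w_0=1-\sum_{a\in S}w_a$ and $y(s)=(1-s)x_t+sx'_t$ for $s\in[0,1]$. Define
\[
\rho_s(v)=w_0\rho(v)+\sum_{a\in S}w_a\,\rho(v-y_a(s)e_a),\qquad
F_a(s,v)=\frac{w_a(x'_{t,a}-x_{t,a})\,\rho(v-y_a(s)e_a)}{\rho_s(v)}.
\]
The densities to be coupled are $\rho_0$ and $\rho_1$. Differentiation gives $\partial_s\rho_s+\operatorname{div}(\rho_sF)=0$. Each $\rho(v-y_a(s)e_a)$ is within a factor $e^{1/\beta}$ of $\rho(v)$, so $|F_a|\le w_ae^{2/\beta}$.

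Since $F$ is smooth and bounded, its flow $(\Psi_s)_{s\in[0,1]}$ consists of diffeomorphisms. By Liouville's formula, $\rho_s(\Psi_s(v))\det D\Psi_s(v)$ is constant in $s$. Hence $\Psi_1$ maps $\rho_0$ to $\rho_1$. It moves coordinate $a$ by at most $w_ae^{2/\beta}$, and dividing by $nw_a$ proves the lemma.\qed

\subsection{Stable elimination: Proof of Lemma~\ref{lem:refine}}

The law of $\Refine(V)$ is unchanged if $S$ is replaced by any superset of size at most $m$. Indeed, an added arm has $V_a\le z$, so~\eqref{eq:refine} gives it the value $z$ in either case. The restriction property handles the remaining arms.

Consider the segment between two points $(U,V)$ and $(U',V')$. Differences of coordinates are affine along it. It thus splits into finitely many closed pieces, on each of which one fixed set $S$ indexes $\min\{m,K\}$ largest coordinates of the second component. On such a piece, use this $S$ and one draw $Y=\Batch(S,m,n)$ for all points. For fixed $Y$, the map~\eqref{eq:refine} is $1$-Lipschitz for $\|\cdot\|_\infty$, because order statistics, minima and maxima are. So the logarithm of $\E f(U,\Refine(V))$ is $\chi$-Lipschitz on each piece, and hence on the whole segment.\qed

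\subsection{Privacy of \HR: Proof of Theorem~\ref{thm:priv}}

Let $x,x'$ differ in row $t$. The phases of all stages use disjoint users and share only released values. These values determine the boundaries of all batches, as well as $\tau$ and $\hat a$. For any finite number of stages, the joint density of the releases factorises over the phases. Once all released values are fixed, at most one factor depends on row $t$. It suffices to show that this factor changes by at most $e^\eps$. The event $\{\tau=\infty\}$ then follows by a monotone limit.

\textbf{Step 1: The survey.} Fix its released values $\omega_1,\omega_2,\dots$, omitting those that are identically $-\infty$. Their density is $\E\prod_k\lambda_k(\omega_k-g_k)$. Here $\lambda_k$ is a Laplace density, $g_k$ is a $1$-Lipschitz function of the hidden state, and the state evolves with the parameters computed from $\omega$. The state is the pair $(V^0,V^i)$ within a round, and $U$ after the averaging step.

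At each point of the survey, let $f$ be the expected product of the remaining factors, as a function of the current state. At the end, $f=1$ is $0$-stable. Going backwards, its stability constant evolves as follows.
\begin{itemize}
\item A release in round $r$ adds at most $1/\gamma_r$.
\item An averaging step multiplies it by $3/4$, since $\theta_r$ is fixed by $\omega$.
\item Copying a vector or applying $\Refine$ does not increase it, by Lemma~\ref{lem:refine}.
\end{itemize}
Suppose that row $t$ lies in batch $(q,i)$. Round $r$ has at most $R-r+1$ releases. Just after that batch, $f$ is therefore $\chi$-stable with
\[
\chi=\sum_{r=q}^R\Big(\frac34\Big)^{r-q}\frac{R-r+1}{\gamma_r}
\le\frac{A2^R}{360}\Big(\frac34\Big)^{R-q}\sum_{d\ge0}(d+1)^2\Big(\frac23\Big)^d
=\frac{A2^R}8\Big(\frac34\Big)^{R-q}.
\]
This function $f$ is the same for $x$ and $x'$, and so is the law of everything before the batch. Given the state before the batch, Lemma~\ref{lem:couple} couples the states after it within distance $8/n_{q,i}$. Since $n_{q,i}\ge AP(3/4)^{R-q}$, the two densities differ by a factor of at most $\exp(8\chi/n_{q,i})\le\exp(2^R/P)\le e^\eps$.

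\textbf{Step 2: The race.} Fix an arm $b$, and let $\eta=\eps/24$, which equals $8\kappa_r/n_r$ for every $r$. Compare the run on $x$ with fixed $(Z,\xi)$ to the run on $x'$ with $(Z+\eta,\xi+2\eta e_b)$. We couple them so that $b\in S'_r\subseteq S_r$ as long as the first run has not overflowed and has kept $b$.

Suppose that this holds at round $r$ and $|S_r|\le4m_r$. Then neither run overflows. By Lemma~\ref{lem:couple}, we can draw $\Batch(S_r,4m_r,n_r)$ on both tables with $\kappa_r\|Y-Y'\|_\infty\le\eta$. By the restriction property, the second run may use the coordinates of $Y'$ in $S'_r$. An arm $a\ne b$ that passes the test in the second run also passes in the first, because the second threshold is higher by $\eta$. If $b$ passes in the first run, it passes in the second, thanks to its bonus $2\eta$. This completes the induction.

Thus $S_{R+1}=\{b\}$ implies $S'_{R+1}=\{b\}$. The shift changes the density of $(Z,\xi)$ by a factor of at most $e^{3\eta}$, so
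\[
\PP_x(\text{release }b)\le e^{\eps/8}\,\PP_{x'}(\text{release }b).
\]
The same holds with $x$ and $x'$ exchanged. Summing that inequality over $b$ gives $\PP_x(\bot)\le\PP_{x'}(\bot)+\eps/8$. Since $\PP_{x'}(\bot)\ge1/8$, this is at most $e^\eps\PP_{x'}(\bot)$.

\textbf{Step 3: The confirmation.} Given the released arm $b$, this is the Laplace mechanism for a mean of sensitivity $1/n_R$.\qed

\section{Analysis of \HR: Proofs of Theorems~\ref{thm:stage} and~\ref{thm:ub}}\label{app:ub}

\subsection{Technical results}

For $|\lambda|\le1/2$, a logistic variable satisfies
\begin{equation}\label{eq:mgf}
\E e^{\lambda\zeta}=\prod_{k\ge1}(1-\lambda^2/k^2)^{-1}\le e^{2\lambda^2}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Y=\Batch(S,m,n)$ under an instance, with $s=n/m\ge1$. For $B\subseteq S$ and $0\le u\le3$, each of the events $\{\forall a\in B:Y_a\ge\mu_a+u\}$ and $\{\forall a\in B:Y_a\le\mu_a-u\}$ has probability at most $\exp(-|B|su^2/12)$.
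\end{lemma}
\begin{proof}
The variables $\sum_{a\in B}x_{t,a}\one\{I_t=a\}$ are i.i.d., lie in $[0,1]$, and have mean at most $|B|/m$. With~\eqref{eq:mgf}, this gives, for $|\lambda|\le1/2$,
\[
\E\exp\Big(\lambda s\sum_{a\in B}(Y_a-\mu_a)\Big)\le\exp\big(|B|s(e^\lambda-1-\lambda)+2|B|\lambda^2\big)\le e^{3|B|s\lambda^2}.
\]
Apply Markov's inequality with $\lambda=\pm u/6$.
\end{proof}

Call a round \emph{executed} if it passes the budget check in line 3. By construction, each $m_r$ is an integer, and over the executed rounds
\begin{equation}\label{eq:basic}
2^{-(R-r)}\le\sigma_r\le1,\qquad m_0\ge K,\qquad m_{r+1}\ge m_r/8,\qquad\sum_r\sigma_r\le20.
\end{equation}
For $i\le d=R-r$, we have $4^r2^i\ell_r\le4^R2^{-d}(L+d\log2)\le PL(3/4)^d$. Together with $m_{r,i}\le m_r4^{-i}+1$, this gives $n_{r,i}/m_{r,i}\ge A4^r2^i\ell_r$. We also have $n_r/(4m_r)\ge A4^r\ell_r$ and $\eps\sigma_rP\ge2^r$. Since $A/12288\ge20$, it follows that
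\begin{equation}\label{eq:rates}
\frac{n_{r,i}}{m_{r,i}}\cdot\frac{h_r^2}{12}\ge20\cdot2^i\ell_r,\qquad
\frac{n_r}{4m_r}\cdot\frac{h_r^2}{12}\ge20\ell_r,\qquad
\frac{\kappa_rh_r}2\ge20\ell_r,\qquad\frac{h_r}{\gamma_r}\ge20(d+1).
\end{equation}
Let $p_{r,i}=e^{-20\cdot2^i\ell_r}\le\delta^{20}\sigma_r2^{-i}$. On every run, the sum of $p_{r,i}$ over the executed batches is at most $p:=40\delta^{20}$. Finally, for $u\ge0$, both $\PP(Z-\xi_a\ge u)$ and $\PP(\xi_a-Z\ge u)$ are at most $e^{-u/2}$.

\subsection{Cost and correctness of a stage}\label{app:correct}

Rounding up at most doubles each batch size, and $\sum_{d\ge0}(d+1)(3/4)^d=16$. The survey thus consumes at most $2AP(40L+16L)$ users. The race consumes at most $160APL$ and the confirmation at most $8APL$. The total is at most $280APL$.

Condition on any completed survey. By Hoeffding's inequality and~\eqref{eq:rates}, the value released in the confirmation differs from $\mu_b$ by more than $h_R$ with probability at most
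\[
2e^{-n_Rh_R^2/2}+e^{-\eps n_Rh_R/2}\le3\delta^{20}\le p.
\]
If $\mu^\star<\theta_R-6h_R$, returning any arm requires such a deviation.

Suppose instead that $\mu^\star\ge\theta_R-6h_R$. An overflow leads to $\bot$, so a wrong answer requires $a^\star$ to fail the test in some round $r$. This needs $Y_{a^\star}<\mu^\star-h_r$ or $Z-\xi_{a^\star}>\kappa_rh_r$. By Lemma~\ref{lem:conc} and~\eqref{eq:rates}, the total probability is at most $\sum_r2p_{r,0}\le2p$. In both cases, the error probability is at most $2p\le\delta$.

\subsection{Success of the survey}

From now on, assume $PL\ge256\,T$, so that $P\ge256H$. By maximality of $R$, either $2^R>\sqrt P/4\ge4\sqrt H$ or $2^R>\eps P/2$. In both cases, using~\eqref{eq:Ts} for the first,
\begin{equation}\label{eq:R}
2^RL\ge\Ts .
\end{equation}

Order the arms by non-increasing mean. Call an arm \emph{spoiled} if $Y_a<\mu_a-h_r$ in some survey batch $(r,i)$. Let $\mathcal G$ be the event that the following hold in all executed steps.
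\begin{enumerate}
\item[(G1)] Every Laplace variable of round $r$ has absolute value at most $h_r$.
\item[(G2)] In batch $(r,i)$, at most $m_{r,i}/16$ sampled arms have $Y_a>\mu_a+h_r$.
\item[(G3)] In batch $(r,R-r)$, no sampled arm has $Y_a>\mu^\star+h_r$.
\item[(G4)] For every $k$, fewer than $k/2$ of the first $k$ arms are spoiled. In particular, $a^\star$ is not.
\end{enumerate}

\begin{lemma}\label{lem:good}
$\PP(\mathcal G)\ge0.99$.
\end{lemma}
\begin{proof}
By~\eqref{eq:rates}, (G1) fails with probability at most $\sum_{d\ge0}(d+1)e^{-20(d+1)}$. Given the past, (G2) fails in batch $(r,i)$ with probability at most $16p_{r,i}$, by Lemma~\ref{lem:conc} and Markov's inequality. The total is at most $16p$.

For (G3), note that $(\Delta_a+h_r)^2\ge h_r^2(1+2^r\Delta_a)$. Arm $a$ therefore violates (G3) in round $r$ with conditional probability at most $p_{r,R-r}\,e^{-2^RL\Delta_a}$. By~\eqref{eq:R}, the sum over arms is at most $(1+\delta)p_{r,R-r}$. The total is at most $2p$.

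For (G4), fix $k$, and let $F_{r,i}$ count the first $k$ arms with $Y_a<\mu_a-h_r$ in batch $(r,i)$. Expand $p^{-F_{r,i}}$ as a sum over subsets of arms and apply Lemma~\ref{lem:conc}:
\[
\E[p^{-F_{r,i}}\mid\text{past}]\le\big(1+(p^{-1}-1)p_{r,i}\big)^k\le e^{kp_{r,i}/p}.
\]
The running product of $p^{-F_{r,i}}e^{-kp_{r,i}/p}$ is thus a supermartingale. Hence $F=\sum F_{r,i}$ satisfies $\E p^{-F}\le e^k$, and $\PP(F\ge k/2)\le(e\sqrt p)^k$. We sum this over $k\ge1$. Since $p\le4\cdot10^{-19}$, the four failure probabilities add up to less than $0.01$.
\end{proof}

\begin{lemma}\label{lem:survey}
On $\mathcal G$, the survey is completed, $\mu^\star\le\theta_R\le\mu^\star+4h_R$, and $|\{a:\Delta_a<2^{-r}\}|\le2m_r$ for all $r\le R$.
\end{lemma}
\begin{proof}
Define
\[
\bar\sigma_r=2^{-r}+2^{-(R-r)}+\frac{256}P\sum_j2^{-|r-j|}H_j .
\]
We show by induction that each round $r$ is reached, and that at its start
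\begin{equation}\label{eq:inv}
z_{m_r}(U)\le\mu^\star-2^{-r},\qquad U_a\ge\mu_a\ \text{ for unspoiled }a,\qquad\sigma_r\le\bar\sigma_r .
\end{equation}
This holds for $r=0$. Assume that it holds up to round $r$.

\textbf{Step 1: The budget check passes.} Let $\varphi(y)=y(L+\log_+(1/y))$, where $\log_+=\max\{\log,0\}$ and $\varphi(0)=0$. Then $\sigma_q\ell_q=\varphi(\sigma_q)$. The function $\varphi$ is non-decreasing, and it is subadditive because $\varphi(y)/y$ is non-increasing. Moreover, $\varphi(2^{-k}y)\le2^{-k}(1+k/2)\varphi(y)$ for $k\ge0$, so $\sum_{k\in\mathbb Z}\varphi(2^{-|k|}y)\le5\varphi(y)$. With $y=256H/P\le1$,
\[
\sum_{q=0}^R\varphi(\bar\sigma_q)\le10L+5\sum_j\varphi(yH_j/H)=10L+5\big(y(L+\Ent)+y\log(1/y)\big)\le20L,
\]
because $y(L+\Ent)\le L$ and $y\log(1/y)\le1\le L$.

\textbf{Step 2: The value $\theta_r$ is accurate.} $\Refine$ preserves $V_a\ge\mu_a$ for unspoiled arms, so $\max_aV^d_a\ge\mu^\star$. By~\eqref{eq:inv}, the floor in batch $(r,0)$ is at most $\mu^\star+2h_r$. Suppose that the floor in batch $(r,i)$ is at most $\mu^\star+2h_r$. Then $V^i_a>\mu^\star+2h_r$ only for sampled arms with $Y_a>\mu^\star+h_r$. By (G2), there are at most $m_{r,i}/16\le m_{r,i+1}$ of them, so the next floor obeys the same bound. For $i=d$, there are none, by (G3). Hence $\max_aV_a^d\le\mu^\star+2h_r$, and (G1) gives
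\[
\mu^\star\le\theta_r\le\mu^\star+4h_r .
\]
In particular, averaging preserves $U_a\ge\mu_a$ for unspoiled arms.

\textbf{Step 3: The next share is large enough.} Let $r<R$. A passing candidate satisfies
\[
z_m(U)\le\theta_r-20h_r\le\mu^\star-16h_r=\mu^\star-2^{-(r+1)}.
\]

\textbf{Step 4: The next share exists and is small enough.} Let $N=|\{a:\Delta_a\le2^{1-r}\}|$, counting $a^\star$. By~\eqref{eq:inv} and (G2), all but at most $N+m_r/16$ arms have $V^0_a\le\mu^\star-32h_r$. After averaging, these arms have $U_a\le\mu^\star-23h_r$. By (G1) and Step 2, a candidate therefore passes whenever $m\ge N+m_r/16$. With $v=4^{r+1}N/P$, this condition reads $\sigma\ge v+\sigma_r/4$. It holds for every candidate $\sigma\ge2v$, because candidates satisfy $\sigma\ge\sigma_r/2$.

We have $v\le(4^R+16H)/P\le1/2$, so $\sigma=1$ passes. Since the candidates are powers of two,
\[
\sigma_{r+1}\le\max\{\sigma_r/2,\ 2^{-(R-r-1)},\ 4v\}.
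\]
The first two terms are at most $\bar\sigma_{r+1}$, since $\bar\sigma_r/2\le\bar\sigma_{r+1}$. In $4v$, the best arm contributes $4^{r+2}/P\le2^{-(R-r-1)}$. An arm counted in both $N$ and $H_j$ has $j\ge r-1$ and $\Delta_a^{-2}\ge4^j$, so it contributes
\[
\frac{4^{r+2}}P\le\frac{4^{r+2-j}}{P\Delta_a^2}\le\frac{256\cdot2^{-|r+1-j|}}{P\Delta_a^2}.
\]
Hence $4v\le\bar\sigma_{r+1}$, which completes the induction.

\textbf{Step 5: Counting the near-optimal arms.} The arms with $\Delta_a<2^{-r}$ form an initial segment of the ordering. By (G4), more than half of them are unspoiled. By~\eqref{eq:inv}, these satisfy $U_a>z_{m_r}(U)$ at the start of round $r$, so there are at most $m_r$ of them.
\end{proof}

\subsection{Success of the race: End of the proof of Theorem~\ref{thm:stage}}

Condition on a survey in $\mathcal G$. Let $a$ satisfy $v_a:=2^{r+1}\Delta_a\ge1$, so that $\Delta_a=16v_ah_r$. If $Y_a<\mu_a+v_ah_r$ in round $r$ of the race, then $Y_a-\theta_R+8h_r\le-v_ah_r$. In that case, $a$ passes the test only if $\xi_a-Z\ge\kappa_rv_ah_r$. By Lemma~\ref{lem:conc} and~\eqref{eq:rates},
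\begin{equation}\label{eq:surv}
\PP(a\in S_{r+1})\le2\exp(-20\,\ell_r2^{r+1}\Delta_a).
\end{equation}
This bound is not conditional on earlier rounds, so the reuse of $\xi_a$ and $Z$ is harmless.

\emph{No overflow.} Round $0$ cannot overflow, since $m_0\ge K$. Let $r<R$. Group the arms with $\Delta_a\ge2^{-r-1}$ into classes $q=0,\dots,r$, according to $2^{-q-1}\le\Delta_a<2^{-q}$, putting gaps equal to $1$ in class $0$. By Lemma~\ref{lem:survey} and~\eqref{eq:basic}, class $q$ has at most $2m_q\le2\cdot8^{r+1-q}m_{r+1}$ arms. By~\eqref{eq:surv}, the expected number of arms from these classes in $S_{r+1}$ is at most
\[
32m_{r+1}\sum_{k\ge0}8^ke^{-20\ell_r2^k}\le64\,m_{r+1}\,p_{r,0}.
\]
This number exceeds $2m_{r+1}$ with probability at most $32p_{r,0}$. There are at most $2m_{r+1}$ other arms, by Lemma~\ref{lem:survey}. Overall, an overflow has probability at most $32p$.

\emph{A unique survivor.} By~\eqref{eq:Ts} and~\eqref{eq:R}, $2^R\Dm\ge1$. So~\eqref{eq:surv} applies to every suboptimal arm at $r=R$. One of them survives with probability at most $2\sum_{a\ne a^\star}e^{-40\Ts\Delta_a}\le2\delta^{40}\le p$. Since $\mu^\star\ge\theta_R-4h_R$, Appendix~\ref{app:correct} shows that $a^\star$ fails a test with probability at most $2p$, and fails the confirmation with probability at most $p$.

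Including Lemma~\ref{lem:good} and the final coin of the race, the stage fails to return $a^\star$ with probability at most $0.01+36p+1/8\le1/4$.\qed

\subsection{Restarts: Proof of Theorem~\ref{thm:ub}}

Let $P_j=2^{j-1}P_0$, $\delta_j=\delta/(2j^2)$ and $L_j=\log(1/\delta_j)$. The error probability is at most $\sum_j\delta_j\le\delta$.

Let $W=H+1/(\eps\Dm)$, so that $K-1+1/\eps\le W\le T/L$. Dividing $\delta$ by $g\ge1$ increases $\Ts$ by at most $\log(g)/\Dm$. Hence
\[
T(\mu,\delta_j,\eps)\le T_j:=T+W\log(2j^2).
\]
Since $W\le T/L$, the ratio $T_j/L_j$ is non-increasing and at most $T/L$. Let $J$ be the first index with $P_JL_J\ge256\,T_J$. By Theorem~\ref{thm:stage}, each stage $j\ge J$ returns an arm with probability at least $3/4$. The algorithm thus stops almost surely. Using $L_{j+k}\le(1+k)L_j$,
\[
\E_\nu[\tau]\le280A\Big(\sum_{j\le J}P_jL_j+\sum_{k\ge1}4^{-k}P_{J+k}L_{J+k}\Big)=O(P_JL_J).
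\]
If $J=1$, this is $O(P_0L)$. Otherwise, $P_JL_J\le4P_{J-1}L_{J-1}\le1024\,T_J$ and $2^{J-2}P_0\le256\,T/L$. In both cases,
\[
\E_\nu[\tau]=O\Big(P_0L+T+W\log\Big(2+\log_+\frac T{P_0L}\Big)\Big),
\]
with a universal implied constant.

In (a), $P_0L=\Theta(T)$, so the bound is $O(T)$. In (b), $P_0=O(W)$ and $W/P_0\le2\Dm^{-2}$. Then $P_0L=O(T)$, and the last term is at most
\[
W\log\big(2+\log(2\Dm^{-2})+\log(T/W)\big)\le W\log\big(2+\log(2\Dm^{-2})\big)+T.
\]
This proves (b).\qed

\section{Sharp asymptotic privacy cost: Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\textbf{The strategy.} It has three parts, run on disjoint users.
\begin{enumerate}
\item \emph{Pilot.} Give each arm to $n_0=\lceil\sqrt L\rceil$ users, and release its empirical mean plus $\Lap(1/(\eps n_0))$, denoted $\hat\mu_a$. Let $b=\arg\max_a\hat\mu_a$. Set $g_a=\min\{1,\hat\mu_b-\hat\mu_a\}$ for $a\ne b$, and $g_b=\min_{a\ne b}g_a$. Define
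\[
G=\sum_{a\in[K]}g_a^{-2},\qquad D=\frac2{\eps g_b}+4G,\qquad n=\lceil(D+4G)L\rceil.
\]
\item \emph{Verification}, skipped if $n>L^2$. Run the batch~\eqref{eq:batch} on $n$ users with $S=[K]$, $w_a=1/(Gg_a^2)$ and $\beta=D/(2G)$. Let $M_a=n(Y_b-Y_a)/(Dg_a)$ and $M=\min_{a\ne b}M_a$. Stop and recommend $b$ if
\[
M+\Lap(1)\ge\log(2/\delta)+1+2nG/D^2 .
\]
\item \emph{Fallback.} In round $k=1,2,\dots$, give each arm to $2^k$ fresh users, and release each empirical mean plus $\Lap(2^{-k}/\eps)$. Let $u_k=2^{-k}\log(12Kk^2/\delta)$. Stop once one released mean exceeds all others by more than $2(\sqrt{u_k}+u_k/\eps)$, and recommend that arm.
\end{enumerate}

\textbf{Privacy.} The pilot and the fallback apply the Laplace mechanism to disjoint users, whose arms are determined by earlier releases. For a user in the verification, fix the assignments of the other users. Lemma~\ref{lem:couple} couples the two runs so that
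\[
|M-M'|\le\frac{2e^{2/\beta}}{Dg_b}=\eps\Big(1-\frac{4G}D\Big)e^{4G/D}\le\eps .
\]
The decision is thus $\eps$-DP given the other assignments. Everything later depends on this user only through that decision, so the strategy is $\eps$-joint DP.

\textbf{Correctness.} By Hoeffding's inequality and a union bound, the fallback errs with probability at most $\sum_k3\delta/(12k^2)\le\delta/2$.

Condition on a pilot with $b\ne a^\star$, and take $a=a^\star$. For $i\in\{a,b\}$, the noisy sum of arm $i$ enters $M_a$ with a coefficient of absolute value $\lambda_i=1/(Dg_aw_i)$. Since $g_b\le g_a\le1$,
\[
\lambda_i\le G/D\le1/4,\qquad\beta\lambda_i\le1/2,\qquad w_i\lambda_i^2\le G/D^2,\qquad w_a\lambda_a=w_b\lambda_b .
\]
We have $e^y\le1+y+y^2$ for $|y|\le1$. Each user therefore contributes to $\E e^{M_a}$ a factor of at most
\[
1+w_a\lambda_a(\mu_b-\mu_a)+2G/D^2\le e^{2G/D^2}.
\]
By~\eqref{eq:mgf}, the two logistic variables together contribute at most $e$. Thus $\E e^M\le\exp(1+2nG/D^2)$. Since $\PP(\Lap(1)\ge u)\le e^{-u}$ for all real $u$, the verification accepts with probability at most $\delta/2$.

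\textbf{Sample complexity.} Fix $\nu$ and $\eps$, on which the implied constants may now depend. Once $2^k$ exceeds a constant multiple of $L$, round $k$ of the fallback fails to stop with probability $e^{-\Omega(2^k)}$. So the fallback stops almost surely and has expected cost $O(L)$.

Let $\delta\to0$. The pilot costs $o(L)$. Outside an event of probability $e^{-\Omega(L^{1/4})}$, all its estimates are within $L^{-1/8}$ of the true means. Since the verification never uses more than $L^2$ users, the exceptional event contributes $o(1)$ to the expected cost.

On the complementary event, $b=a^\star$ for small $\delta$, and uniformly
\[
G\to\bar G:=H+\Dm^{-2},\qquad D\to\bar D:=\frac2{\eps\Dm}+4\bar G .
\]
By Chebyshev's inequality, $M/L$ converges in probability to $1+4\bar G/\bar D$. The threshold divided by $L$ converges to $1+2\bar G(\bar D+4\bar G)/\bar D^2$. The difference of these limits is $2\bar G(\bar D-4\bar G)/\bar D^2>0$. Hence the verification accepts with probability tending to one, and the fallback contributes $o(L)$. We conclude that
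\[
\limsup_{\delta\to0}\frac{\E_\nu[\tau]}L\le\bar D+4\bar G\le\frac2{\eps\Dm}+16H,
\]
as claimed.\qed

\end{document}
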